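\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tor}{\hat\theta^{\mathrm{or}}}
\newcommand{\tref}{\hat\theta^{\mathrm{ref}}}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{A Projection Proof of the Oracle Property of Adaptive Joint Learning in High-Dimensional Time-Varying Models}}
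\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal studies with several outcomes often ask both which predictors matter and when their effects change. The Adaptive Joint Learning (AJL) estimator of Chen and Ran addresses the two questions with adaptive group and fused penalties, and its main guarantee is an oracle property. This article gives a short proof of that property. With probability tending to one, regressing any coefficient vector outside the true model onto that model strictly lowers the AJL objective. This reduces screening, exact structural recovery and pointwise inference to facts about least squares. The proof uses no subgradients, dual certificate, cone condition or irrepresentable condition, and the dimension of the true model may diverge. The printed hypotheses of the original theorem cannot all hold for B-splines, so we work with a satisfiable version. We show by counterexamples that the pilot rate must be quantified, that the active penalties must be controlled jointly when their number diverges, and that correlated errors require a different standard error.
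\end{abstract}

\section{Introduction}

Repeated measurements make it possible to study how the effect of a predictor evolves, and the time-varying coefficient model is the usual setting for doing so \citep{hastie,hoover}. After a spline expansion, each predictor corresponds to a block of coefficients. The group lasso \citep{yuan} removes whole blocks, the fused lasso \citep{fused} merges neighbouring coefficients, and adaptive weights \citep{zou} reduce the shrinkage of what remains. \citet{cr}, cited below as CR, combine these devices in the two-stage \textbf{Adaptive Joint Learning (AJL)} estimator. Their main result is its oracle property. The screening stage retains the active predictors (their Theorem~1), the refined estimator recovers the predictors and changepoints exactly (Theorem~4), and it is asymptotically normal, with valid pointwise intervals (Theorem~5).

Results of this kind are usually proved through optimality conditions. One solves the problem on the true model, extends the solution to a primal--dual pair, and checks strict dual feasibility \citep{wainwright}. Arguments based on these conditions cover the adaptive group lasso \citep{weihuang}, one-step reweighting \citep{fxz}, and sums of group and fused penalties \citep{reed}. The most economical treatment known to us that allows overlapping penalties is that of \citet{lst}. It bounds the error of the restricted solution, solves the stationarity equations for a dual variable, and uses a separate lemma to exclude other minimizers. CR use a primal--dual witness together with a cone condition, a restricted strong convexity bound and a separate screening argument.

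We replace these steps by one comparison. Let $\Pi\theta$ be the point of the true model whose fitted values are closest to those of $\theta$. The objective $Q$ satisfies
\[
Q(\theta)-Q(\Pi\theta)\ \ge\ R_0(\theta)-F(\theta)\qquad\text{for every }\theta,
\]
where $R_0$ is the part of the penalty that vanishes at the truth and $F$ is an explicit seminorm. The inequality is global, so no preliminary error bound is needed. Since $F$ is a seminorm, it is enough to bound it on single blocks and on step vectors, and a union bound does this. Overlap between the group and fused penalties causes no extra work, and the same argument serves both stages.

The ingredients have precedents. \citet[Lemma~1]{fanli} compare a vector with its coordinate truncation, within a shrinking neighbourhood of the truth. \citet[Lemma~6]{tropp} gives a primal argument for the lasso by perturbing the restricted minimizer. Projecting out the active columns goes back to \citet{fw} and appears in the analysis of the irrepresentable condition \citep[Chapter~7]{bvdg}. That a large enough nonsmooth penalty enforces a constraint is the principle of exact penalization \citep{clarke}. Our condition $F<R_0$ is a primal counterpart of strict dual feasibility, and the contribution is the shorter route through it. For inference we use the leverage argument of \citet{huber}, undersmoothing as in \citet{newey}, and the sandwich estimator of \citet{lz}. Related cluster-robust results are given by \citet{hansenlee} and, for constant effects in a time-varying model, by \citet{lu}.

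We obtain all the conclusions of Theorems~1, 3, 4 and~5 of CR, but their hypotheses cannot be used word for word. With constants independent of the sample size, those hypotheses require the number of B-splines to be both bounded and divergent, so the printed theorem holds only vacuously. If this conflict alone is removed, Theorems~4 and~5 are false. We therefore quantify the ``sufficient rate'' that CR require of the pilot, and we bound the active penalty levels in Euclidean norm, which is their condition whenever the true model has bounded dimension. We also state the nondegeneracy that their central limit argument uses, and we allow for within-subject correlation in the standard error.

Section~\ref{sec:method} describes the model and the estimator. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:hyp} explains why the changes to the hypotheses are needed; the proofs do not depend on it.

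\section{Methodology}\label{sec:method}

\subsection{The Time-Varying Coefficient Model}

Subject $i\le n$ is seen at times $t_{il}\in\mathcal T$, $l\le T_i$, and $K$ outcomes are recorded at each of the $N=\sum_iT_i$ visits. We treat the intercept as predictor $0$, with $x_{i0}\equiv1$ and $\beta^*_{0k}=\alpha^*_k$:
\[
y_{ilk}=\sum_{j=0}^p x_{ij}(t_{il})\,\beta^*_{jk}(t_{il})+\epsilon_{ilk}.
\]
Let $\cS$ be the set of $j\ge1$ for which some $\beta^*_{jk}$ is not identically zero, and put $s=|\cS|$ and $\cS_0=\cS\cup\{0\}$. We condition on the covariates and visit times throughout.

\subsection{Basis Expansion}

Let $\phi=(\phi_1,\dots,\phi_M)^\top$ be B-splines of fixed order, scaled so that $\sum_m\phi_m\equiv\sqrt M$. This is the scaling for which their Gram matrix has eigenvalues of order one. The parameter $\theta$ consists of the blocks $B_j=(b_{j1},\dots,b_{jK})\in\R^{M\times K}$, $0\le j\le p$. The norm $\norm\cdot$ is Euclidean for vectors and Frobenius for blocks.

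Let $\theta^*$ contain the coefficients of spline approximations $\phi^\top b^*_{jk}$ to the true functions, where for $j\ge1$ we have $B^*_j\ne0$ exactly when $j\in\cS$. Stacking the observations gives $Y=\Phi\theta^*+\eta+\epsilon$ in $\R^{NK}$, where $\eta$ is the deterministic approximation error. We write
\[
y=X\theta^*+e,\qquad y=Y/\sqrt N,\quad X=\Phi/\sqrt N,\quad e=(\eta+\epsilon)/\sqrt N .
\]

\subsection{The Two-Stage Estimator}

A \emph{term} $\nu$ of the penalty is either a group $j\ge1$, with $D_\nu\theta=B_j$, or a difference $(j,k,m)$, with $j\ge0$, $m<M$ and $D_\nu\theta=b_{jk,m+1}-b_{jk,m}$. The AJL objective is
\begin{equation}\label{eq:Q}
Q(\theta)=\tfrac12\norm{y-X\theta}^2+\sum_\nu\mu_\nu\norm{D_\nu\theta}.
\end{equation}
CR compute the \emph{levels} $\mu_\nu$ from a pilot estimator $\tilde\theta$ by
\begin{equation}\label{eq:levels}
\mu_\nu=\lambda_\nu\big(\norm{D_\nu\tilde\theta}+\tau_N\big)^{-\gamma_\nu},\qquad\tau_N\asymp N^{-1/2}.
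\end{equation}
Here $\lambda_\nu$ equals $\lambda_g$, $\lambda_f^\alpha$ or $\lambda_f^\beta$ for groups, intercept differences and slope differences respectively, and each family has a fixed exponent $\gamma_\nu>1$. Our theorems allow any positive levels, with arbitrary dependence on the data.

The screening stage minimizes \eqref{eq:Q} with the slope differences deleted, and $\hat\cS_{\mathrm{scr}}$ is the set of nonzero groups of its solution. The refined estimator $\tref$ minimizes $Q$ subject to $B_j=0$ for every group $j\notin\hat\cS_{\mathrm{scr}}$. The estimated functions are $\hat\beta_{jk}=\phi^\top\hat b^{\mathrm{ref}}_{jk}$.

\subsection{The Oracle Model}

The set $\cA=\{\nu:D_\nu\theta^*\ne0\}$ of active terms lists the true predictors and all changepoints of the intercept and slope coefficients. The oracle model is
\[
V=\{\theta:D_\nu\theta=0\text{ for all }\nu\notin\cA\},\qquad q=\dim V.
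\]
It has coordinates $\theta_\cA\in\R^q$, one for each constant run of each $b^*_{jk}$ with $j\in\cS_0$. In particular, $|\cA|\le q\le(s+1)MK$.

Let $P$ be the orthogonal projection onto $XV$. When $X$ is injective on $V$, define $\Pi\theta\in V$ and the oracle least squares estimator $\tor\in V$ by
\begin{equation}\label{eq:Pi}
X\Pi\theta=PX\theta,\qquad X\tor=Py .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

Limits are taken as $N\to\infty$, and each of $p,M,K,s,q$ may diverge. Constants do not depend on $N$, and a minimum over an empty set is $+\infty$.

\subsection{Assumptions}

\begin{assumption}[Errors]\label{as:err}
The subject-level error vectors $\epsilon_i$ are independent and centered, and $\E\exp\ip{a}{\epsilon_i}\le\exp(\sigma^2\norm a^2/2)$ for all $a$. Dependence within a subject is otherwise unrestricted.
\end{assumption}

\begin{assumption}[Design]\label{as:des}
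There are constants $\kappa,\Lambda>0$ such that $\norm{Xu}\ge\kappa\norm u$ when $u$ is supported on the blocks in $\cS_0$, and $\norm{Xu}\le\Lambda\norm u$ when $u$ is supported on any single block.
\end{assumption}

Assumption~\ref{as:err} is Assumption~1 of CR. The lower bound in Assumption~\ref{as:des} is the bound on the active Gram matrix that their proofs draw from restricted strong convexity. The upper bound is the column normalization behind their bounds on the noise. Neither restricts the correlation between active and inactive predictors.

Bias comes from the active penalties and from the spline approximation. We measure it by $\ell_N$ and $\rho_N$, and define two noise levels:
\begin{align*}
\ell_N&=\Big(\sum_{\nu\in\cA}\mu_\nu^2\Big)^{1/2},&
\rho_N&=\ell_N+\frac{\norm\eta}{\sqrt N},\\
\delta_g&=\sqrt{\frac{MK+\log p}{N}}+\rho_N,&
\delta_f&=\sqrt{\frac{\log\{2(s+1)MK\}}{N}}+\rho_N .
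\end{align*}
Let $\cZ$ be the set of inactive differences $(j,k,m)$ with $j\in\cS_0$, and let $\theta_{\min}=\min_{\nu\in\cA}\norm{D_\nu\theta^*}$.

\begin{assumption}[Separation]\label{as:sep}
\[
\frac{\delta_g}{\min_{j\notin\cS_0}\mu_j}\pto0,\qquad
\frac{\sqrt M\,\delta_f}{\min_{\nu\in\cZ}\mu_\nu}\pto0,\qquad
\frac{\delta_f}{\theta_{\min}}\pto0 .
\]
\end{assumption}

The last two assumptions are used only for inference. Let $E_i$ be the coordinate projection of $\R^{NK}$ onto the observations of subject $i$. The largest leverage of a subject is $h_N=\max_i\norm{E_iP}_{\mathrm{op}}^2=\max_i\norm{PE_i}_{\mathrm{op}}^2$.

\begin{assumption}[Undersmoothing]\label{as:under}
$\sqrt N\rho_N\pto0$ and $\sqrt N\max_{j,k}\norm{\beta^*_{jk}-\phi^\top b^*_{jk}}_\infty\to0$.
\end{assumption}

\begin{assumption}[Nondegenerate Oracle]\label{as:lev}
$h_N\to0$, and there is a constant $\sigma_0>0$ such that $\Var\ip a\epsilon\ge\sigma_0^2\norm a^2$ for all $a\in XV$.
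\end{assumption}

Proposition~\ref{prop:cr} below derives Assumptions~\ref{as:sep} and~\ref{as:under} for the tuning of CR. Assumption~\ref{as:lev} supplies the Lindeberg condition and the invertible covariance that their Theorem~5 uses. If $s$, the $T_i$ and the active covariates are bounded, then $\norm{\phi(t)}^2\le M$ and Assumption~\ref{as:des} give $h_N=O(M/N)$.

\subsection{Non-Asymptotic Analysis}

The following deterministic lemma is the only fact about penalized estimation that we need.

\begin{lemma}[Projection Lowers the Objective]\label{lem:proj}
Let $y=X\theta^*+e$ and $Q(\theta)=\frac12\norm{y-X\theta}^2+R_0(\theta)+R_1(\theta)$, where $R_0$ and $R_1$ are seminorms. Suppose that $V=\ker R_0$ contains $\theta^*$ and that $X$ is injective on $V$. With $P$, $\Pi$ and $\tor$ as in \eqref{eq:Pi}, define the seminorm
\[
F(\theta)=R_1(\theta-\Pi\theta)+|\ip{e}{(I-P)X\theta}|,
\]
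which vanishes on $V$. If $F(\theta)<R_0(\theta)$ for all $\theta\notin V$, then $Q$ has a unique minimizer $\hat\theta$. It lies in $V$ and satisfies
\begin{equation}\label{eq:close}
\tfrac12\norm{X(\hat\theta-\tor)}^2\le R_1(\hat\theta-\tor).
\end{equation}
\end{lemma}

\subsection{Asymptotic Oracle Property}

The first theorem contains the conclusions of Theorems~1, 3 and~4 of CR.

\begin{theorem}[Screening and Structural Selection]\label{thm:sel}
Under Assumptions~\ref{as:err}--\ref{as:sep}, the following hold with probability tending to one.
\begin{enumerate}
\item \textbf{Screening.} $\hat\cS_{\mathrm{scr}}=\cS$, and $\tref$ is the unique global minimizer of $Q$.
\item \textbf{Predictors and changepoints.} $\{\nu:D_\nu\tref\ne0\}=\cA$.
\item \textbf{Distance to the oracle.} $\norm{\tref-\tor}\le2\sqrt5\,\ell_N/\kappa^2$.
\end{enumerate}
\end{theorem}

To define standard errors, let the columns of $U$ be a basis of the selected model, that is, of $\{\theta:D_\nu\theta=0\text{ whenever }D_\nu\tref=0\}$. Put $Z=\Phi U$ and $\hat\epsilon=Y-\Phi\tref$, and let $Z_i$ and $\hat\epsilon_i$ be their rows for subject $i$. The sandwich estimator is
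\begin{equation}\label{eq:sand}
\hat\Omega=U(Z^\top Z)^{-1}\Big(\sum_{i=1}^nZ_i^\top\hat\epsilon_i\hat\epsilon_i^\top Z_i\Big)(Z^\top Z)^{-1}U^\top .
\end{equation}
Write $\hat\Omega_{jk}$ for its diagonal block corresponding to $b_{jk}$, and let $\Sigma_\cA=N\Cov(\tor_\cA)$. The second theorem contains the conclusions of Theorem~5 of CR.

\begin{theorem}[Normality and Pointwise Inference]\label{thm:clt}
Suppose that Assumptions~\ref{as:err}--\ref{as:lev} hold.
\begin{enumerate}
\item \textbf{Coefficients.} $\sqrt N\norm{\tref-\tor}\pto0$. For all deterministic matrices $G_N$ with a fixed number of orthonormal rows,
\[
\sqrt N\,G_N\Sigma_\cA^{-1/2}(\tref_\cA-\theta^*_\cA)\dto\mathcal N(0,I).
\]
If $q$ is fixed, one may take $G_N=I$.
\item \textbf{Functions.} For all $j\in\cS_0$, $k\le K$ and $t\in\mathcal T$,
\[
\frac{\hat\beta_{jk}(t)-\beta^*_{jk}(t)}{\{\phi(t)^\top\hat\Omega_{jk}\phi(t)\}^{1/2}}\dto\mathcal N(0,1).
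\]
If all the $\epsilon_{ilk}$ are independent with a common variance, $\hat\Omega$ may be replaced by the plug-in estimator $\hat\sigma_\epsilon^2U(Z^\top Z)^{-1}U^\top$ used by CR, with $\hat\sigma_\epsilon^2=\norm{\hat\epsilon}^2/(NK)$.
\end{enumerate}
\end{theorem}

We now specialize to the regime of CR, in which $p$ and $M$ grow. Conditions (a), (b) and (c) below come from their Assumptions~2, 3 and~6. Display \eqref{eq:rate} specifies the ``sufficient rate'' in their Assumption~3.

\begin{proposition}[The Original Tuning]\label{prop:cr}
Let $K$ and $s$ be fixed, let Assumption~\ref{as:des} hold, and let the levels be given by \eqref{eq:levels}, with $\gamma=\min_\nu\gamma_\nu$. Suppose that
\begin{enumerate}
\item[(a)] $\max_{j,k}\norm{\beta^*_{jk}-\phi^\top b^*_{jk}}_\infty=O(M^{-d})$;
\item[(b)] $\max_{j\ge0}\norm{\tilde B_j-B_j^*}=O_p(r_N)$, where $r_N\ge N^{-1/2}$ and
\begin{equation}\label{eq:rate}
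r_N^\gamma\sqrt M\,\big(\sqrt q+\sqrt N M^{-d}\big)\to0;
\end{equation}
\item[(c)] $N\lambda_g^2\asymp\log p$, $N(\lambda_f^\alpha)^2\asymp\log(MK)$ and $N(\lambda_f^\beta)^2\asymp\log(pMK)$, with $p,M\ge2$, and $\max_{\nu\in\cA}\sqrt N\mu_\nu\pto0$.
\end{enumerate}
Then Assumption~\ref{as:sep} holds. Suppose also that $NM^{-2d}\to0$. Then Assumption~\ref{as:under} holds if $q$ is bounded, and it holds for arbitrary $q$ if $\sqrt N\ell_N\pto0$.
\end{proposition}

The example given by CR is $r_N=\sqrt{M\log p/N}\to0$. Since $\gamma>1$, it satisfies \eqref{eq:rate} whenever $\log p=O(\min\{N/(qM^2),M^{2d-2}\})$.

\begin{remark}[Fixed Coefficient Functions]
Condition (c) forces the active weights to vanish, and hence forces $\theta_{\min}\to\infty$. Theorems~\ref{thm:sel} and~\ref{thm:clt} have no such restriction. For example, fix $K$ and $s$, and let each true function be fixed and either constant or $C^4$ with a nowhere vanishing derivative on $\mathcal T=[0,1]$. Take cubic splines with equally spaced knots and $M\asymp N^{1/7}$. The coefficients can be chosen so that $d=4$ and $\theta_{\min}\gtrsim M^{-3/2}$ \citep{deboor}. Let $\log p\asymp N^{1/8}$, $r_N=\sqrt{M\log p/N}$, $\gamma_\nu=2$ and $\lambda_\nu=N^{-8/7}$. Then $\ell_N=O_p(N^{-9/14})$ and $\max_{\nu\notin\cA}\mu_\nu^{-1}=O_p(N^{23/56})$, while $\delta_g$ and $\sqrt M\delta_f$ are $O_p(N^{-24/56}\sqrt{\log N})$ under Assumption~\ref{as:des}. So Assumptions~\ref{as:sep} and~\ref{as:under} hold, with $p$ growing faster than every power of $N$.
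\end{remark}

\section{Conclusion}\label{sec:conclusion}

The oracle property of AJL follows from comparing each coefficient vector with its regression on the true model. The comparison places the minimizer in that model, where it differs from least squares by at most a constant times the size of the active penalties. Inference then rests on a single leverage bound. Lemma~\ref{lem:proj} holds for any sum of seminorms, so it also applies to overlapping groups and higher-order differences. It does rely on the quadratic loss. As in CR, the accuracy of the pilot is assumed.

\appendix
\section{Proof of Theoretical Results}\label{app:proofs}

The letter $C$ denotes constants depending only on $\kappa$ and $\Lambda$. By Assumption~\ref{as:err}, for deterministic $a$ the variable $\ip a\epsilon$ has variance at most $\sigma^2\norm a^2$, fourth moment at most $16\sigma^4\norm a^4$, and tails $\Pr(|\ip a\epsilon|>t\norm a)\le2e^{-t^2/(2\sigma^2)}$. For $J$ deterministic vectors $a_l$ of norm at most $C$, a union bound gives
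\begin{equation}\label{eq:max}
\max_{l\le J}|\ip{a_l}\epsilon|=O_p\big(\sqrt{\log 2J}\big).
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:proj} (Projection Lowers the Objective)}

Let $\theta\notin V$, $v=\Pi\theta$ and $z=X(\theta-v)=(I-P)X\theta$. Since $z\perp XV$ and $\theta^*-v\in V$, we have $\ip{y-Xv}z=\ip ez$. Hence
\[
Q(\theta)-Q(v)=\tfrac12\norm z^2-\ip ez+R_0(\theta)+R_1(\theta)-R_1(v)\ge R_0(\theta)-F(\theta)>0 .
\]
It remains to minimize over $v\in V$. There, by Pythagoras, $Q(v)$ equals a constant plus $\frac12\norm{X(v-\tor)}^2+R_1(v)$. This function is strictly convex and coercive, so it has a unique minimizer $\hat\theta$. The inequality $Q(\hat\theta)\le Q(\tor)$ and the triangle inequality for $R_1$ give \eqref{eq:close}. \qed

\subsection*{Proof of Theorem~\ref{thm:sel} (Screening and Structural Selection)}

Let $R_1$ and $R_0$ be the sums of the active and inactive penalty terms in \eqref{eq:Q}, so that $\ker R_0=V$. Since $\sum_\nu\norm{D_\nu u}^2\le5\norm u^2$, the Cauchy--Schwarz inequality gives
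\begin{equation}\label{eq:R1}
R_1(u)\le\sqrt5\,\ell_N\norm u\qquad\text{for all }u.
\end{equation}

\paragraph{1. Inactive terms vanish.}
Let $u$ be a unit vector supported on one block. Assumption~\ref{as:des} gives $\norm{(I-P)Xu}\le\Lambda$ and $\norm{\Pi u}\le\Lambda/\kappa$, so
\begin{equation}\label{eq:Fu}
F(u)\le C\rho_N+N^{-1/2}|\ip{(I-P)Xu}{\epsilon}| .
\end{equation}
We apply \eqref{eq:max} and \eqref{eq:Fu} to two deterministic families.

First, the unit sphere of each block has a $\frac12$-net of at most $5^{MK}$ points \citep[Corollary~4.2.13]{vershynin}. The maximum of a seminorm on the sphere is at most twice its maximum on the net. Taking $J\le p\,5^{MK}$ shows that $F(u)=O_p(\delta_g)$, uniformly over unit vectors $u$ supported on one inactive block.

Second, for $\nu=(j,k,m)\in\cZ$, let $u_\nu$ be the step vector with $b_{jk,m'}=1$ for $m'>m$ and all other entries zero. There are at most $(s+1)MK$ such vectors, each of norm at most $\sqrt M$. Hence $\max_{\nu\in\cZ}F(u_\nu)=O_p(\sqrt M\delta_f)$.

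Now let $\theta$ be arbitrary, and let $\theta_{[j]}$ be $\theta$ with all blocks but the $j$th set to zero. The only nonzero difference of $u_\nu$ is $D_\nu u_\nu=1$, so
\[
\theta-\sum_{j\notin\cS_0}\theta_{[j]}-\sum_{\nu\in\cZ}(D_\nu\theta)\,u_\nu\ \in\ V .
\]
The seminorm $F$ vanishes on $V$. By the two bounds above and Assumption~\ref{as:sep}, with probability tending to one we therefore have, for all $\theta$ at once,
\[
F(\theta)\le\sum_{j\notin\cS_0}F(\theta_{[j]})+\sum_{\nu\in\cZ}|D_\nu\theta|\,F(u_\nu)
\le\frac12\sum_{j\notin\cS_0}\mu_j\norm{B_j}+\frac12\sum_{\nu\in\cZ}\mu_\nu|D_\nu\theta|\le\frac12R_0(\theta).
\]
We work on this event. By Lemma~\ref{lem:proj}, $Q$ has a unique minimizer $\hat\theta$, and $\hat\theta\in V$.

\paragraph{2. Active terms survive.}
By \eqref{eq:close}, \eqref{eq:R1} and Assumption~\ref{as:des},
\[
\kappa\norm{\hat\theta-\tor}\le\norm{X(\hat\theta-\tor)}\le2\sqrt5\,\ell_N/\kappa .
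\]
This is part~3 for $\hat\theta$. Since $X\tor=X\theta^*+Pe$, it also gives
\begin{equation}\label{eq:fit}
X(\hat\theta-\theta^*)=N^{-1/2}P\epsilon+\zeta,\qquad\norm\zeta\le C\rho_N .
\end{equation}
For any vector $c$, let $a_c\in XV$ be determined by $c^\top v=\ip{a_c}{Xv}$ for all $v\in V$. Then $\norm{a_c}\le\norm c/\kappa$, and
\begin{equation}\label{eq:lin}
c^\top(\hat\theta-\theta^*)=N^{-1/2}\ip{a_c}\epsilon+\ip{a_c}\zeta .
\end{equation}
For $\nu\in\cA$ take $c_\nu=D_\nu^\top D_\nu\theta^*/\norm{D_\nu\theta^*}$, which has norm at most $\sqrt2$. By \eqref{eq:max} and \eqref{eq:lin}, uniformly over $\nu\in\cA$,
\begin{equation}\label{eq:sign}
\norm{D_\nu\hat\theta}\ge c_\nu^\top\hat\theta\ge\theta_{\min}-O_p(\delta_f).
\end{equation}
By Assumption~\ref{as:sep}, the right side is positive with probability tending to one. This is part~2 for $\hat\theta$.

\paragraph{3. The two stages.}
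Steps~1 and~2 apply equally when the slope differences are deleted from the list of terms. The new $V$ is still supported on the blocks in $\cS_0$, the quantity $\ell_N$ does not increase, and the minima in Assumption~\ref{as:sep} do not decrease. Hence $\hat\cS_{\mathrm{scr}}=\cS$ with probability tending to one. The global minimizer $\hat\theta$ is then feasible in the refinement stage, so $\tref=\hat\theta$. \qed

\subsection*{Proof of Theorem~\ref{thm:clt} (Normality and Pointwise Inference)}

With probability tending to one, $\tref=\hat\theta$, the selected model is $V$, and \eqref{eq:fit} holds. We use these identities freely; all moments below are unconditional. Assumption~\ref{as:under} gives $\sqrt N\norm\zeta\pto0$ and $\norm\eta\to0$, and Theorem~\ref{thm:sel} gives $\sqrt N\norm{\tref-\tor}\pto0$.

\paragraph{1. Contrasts.}
Let $c=c_N$ be deterministic and not orthogonal to $V$. Rescale it so that $a=a_c$ has unit norm. The variables $\xi_i=\ip{E_ia}\epsilon$ are independent and centered, and
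\[
\omega^2:=\sum_i\E\xi_i^2=N\Var(c^\top\tor)\in[\sigma_0^2,\sigma^2].
\]
Since $\norm{E_ia}^2=\norm{E_iPa}^2\le h_N$ and $\sum_i\norm{E_ia}^2=1$, we have $\sum_i\E\xi_i^4\le16\sigma^4h_N\to0$. Lyapunov's theorem with \eqref{eq:lin}, and Chebyshev's inequality, give respectively
\begin{equation}\label{eq:clt}
\sqrt N\,c^\top(\hat\theta-\theta^*)/\omega\dto\mathcal N(0,1),\qquad\sum_i\xi_i^2-\omega^2\pto0 .
\end{equation}
For a unit vector $w$, the contrast $w^\top G_N\Sigma_\cA^{-1/2}\tor_\cA$ has variance $1/N$. Part~1 now follows by the Cram\'er--Wold device.

\paragraph{2. Standard errors.}
Define the seminorm $|x|_a=(\sum_i\ip{E_ia}x^2)^{1/2}\le\norm x$. Since $a=\sqrt NZ(Z^\top Z)^{-1}U^\top c$, formula \eqref{eq:sand} says that $Nc^\top\hat\Omega c=|\hat\epsilon|_a^2$. By \eqref{eq:fit},
\[
\hat\epsilon=\epsilon-P\epsilon+(\eta-\sqrt N\zeta).
\]
The last term has norm $o_p(1)$, and $\E|P\epsilon|_a^2\le\sigma^2\sum_i\norm{PE_ia}^2\le\sigma^2h_N\to0$. Hence $|\hat\epsilon|_a=|\epsilon|_a+o_p(1)=\omega+o_p(1)$ by \eqref{eq:clt}. That is, $c^\top\hat\Omega c/\Var(c^\top\tor)\pto1$.

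If the errors are independent with variance $\sigma_\epsilon^2$, then $\Var(c^\top\tor)=\sigma_\epsilon^2c^\top U(Z^\top Z)^{-1}U^\top c$. Moreover $\norm{\hat\epsilon-\epsilon}^2=O_p(q)$, and $q=\operatorname{tr}P\le NKh_N=o(NK)$. The law of large numbers gives $\hat\sigma_\epsilon^2/\sigma_\epsilon^2\pto1$, so the plug-in estimator is also consistent in ratio.

\paragraph{3. Function values.}
Take $c^\top\theta=\phi(t)^\top b_{jk}$. Let $v$ be the unit vector with $b_{jk}=M^{-1/2}(1,\dots,1)^\top$ and all other entries zero. Then $v\in V$, $c^\top v=1$ and $\norm{Xv}\le\Lambda$. Thus $\norm{a_c}\ge1/\Lambda$ and $\Var(c^\top\tor)\ge\sigma_0^2/(\Lambda^2N)$. The bias $c^\top\theta^*-\beta^*_{jk}(t)$ is $o(N^{-1/2})$ by Assumption~\ref{as:under}. Steps~1 and~2 and Slutsky's theorem give part~2. \qed

\subsection*{Proof of Proposition~\ref{prop:cr} (The Original Tuning)}

Applied to a constant coefficient sequence, Assumption~\ref{as:des} gives $N^{-1}\sum_{i,l}x_{ij}(t_{il})^2\le\Lambda^2$. So (a) implies $\norm\eta/\sqrt N=O(M^{-d})$. Condition (c) implies $\ell_N=o_p(\sqrt{q/N})$. These two bounds and (a) prove the claims about Assumption~\ref{as:under}.

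Put $\psi_N=\sqrt q+\sqrt NM^{-d}\ge1$. The same bounds give $\rho_N=O_p(\psi_N/\sqrt N)$, and therefore
\[
\delta_g=O_p(\sqrt M\,\psi_N\lambda_g),\qquad\delta_f=O_p\big(\psi_N\min\{\lambda_f^\alpha,\lambda_f^\beta\}\big).
\]
By (b), $r_N\to0$ and $\max_{\nu\notin\cA}\lambda_\nu/\mu_\nu=O_p(r_N^\gamma)$. The first two ratios in Assumption~\ref{as:sep} are thus $O_p(r_N^\gamma\sqrt M\psi_N)=o_p(1)$. Finally, $\sqrt N\lambda_\nu$ is bounded away from zero, so (c) forces $\min_{\nu\in\cA}\norm{D_\nu\tilde\theta}\pto\infty$, and (b) gives $\theta_{\min}\to\infty$. Since $q\le(s+1)MK\le NK$ by Assumption~\ref{as:des}, we have $\delta_f=O_p(1)$, and the third ratio also tends to zero. \qed

\section{Detailed Justification for the Hypotheses}\label{app:hyp}

\paragraph{1. The printed assumptions are incompatible.}
Assumption~5 of CR requires $|\phi_m|\le C_\phi$ and $\E[\phi(t)\phi(t)^\top]\succeq\lambda_{\min}I$. At most $r$ B-splines of order $r$ are nonzero at any point, so taking traces gives $M\lambda_{\min}\le rC_\phi^2$, however the basis is scaled. Thus $M$ is bounded. But their Assumption~7 requires $M\to\infty$, and for fixed $K$ so does the condition $\sqrt N\lambda_f^\alpha\to\infty$ in their Assumption~6. We remove the conflict by allowing $C_\phi=\sqrt M$. The examples in paragraphs~3 and~4 satisfy all their other assumptions.

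\paragraph{2. A design for the counterexamples.}
Take $K=1$, one visit per subject, independent $\mathcal N(0,1)$ errors, and linear splines on $M$ equally spaced knots. Observe $L=N/M$ subjects at each knot, where $L$ and $M\ge4$ are powers of two. Let $\mathbf 1,z_1,\dots,z_{L-1}$ be the columns of a Hadamard matrix of order $L$, and let $p=L-1$. At knot $m$, set $x_1=(-1)^m\mathbf 1+z_1$ and $x_j=z_j$ for $j\ge2$. Let $\cS=\{1\}$, and write $a_m$ and $b_m$ for the entries of $B_0$ and $B_1$.

The matrix $X^\top X$ is block diagonal. It has the block $\bigl(\begin{smallmatrix}1&(-1)^m\\(-1)^m&2\end{smallmatrix}\bigr)$ for $(a_m,b_m)$ and is the identity elsewhere. So strong convexity and the block irrepresentable condition hold. The true functions will be splines, so $\eta=0$. They belong to the Sobolev space of order $d=7/5$, and both examples have $NM^{-2d}\to0$. We use the $\lambda_\nu$ of Proposition~\ref{prop:cr}(c), with $\gamma_\nu=2$, and take $b_m^*=\log N$. (Recall that this tuning requires diverging signals.) In both examples, $\sqrt N\mu_\nu$ tends to zero uniformly on $\cA$ and to infinity uniformly off $\cA$, as CR require.

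\paragraph{3. The pilot rate must be quantified.}
Let $M=N^{3/4}$ and $a^*=0$. Let the pilot equal $\theta^*$ except for an error $\sqrt{M/N}$ in $a_{M/2}$. This is within the example rate of CR. The difference $a_{M/2+1}-a_{M/2}$ then has level $\mu\asymp N^{-1/4}\sqrt{\log N}$.

Let $u$ have $a_m=-\frac12$ for $m\le M/2$ and $a_m=\frac12$ for $m>M/2$, with all other blocks zero. Then $Xu\perp XV$, so for every $v\in V$ and $t\in\R$,
\[
Q(v+tu)-Q(v)=Mt^2/8-t\ip e{Xu}+\mu|t| .
\]
The variable $\ip e{Xu}$ is Gaussian with standard deviation $\frac12N^{-1/8}\gg\mu$. With probability tending to one, the right side is therefore negative for some $t$. The direction $u$ is feasible in the refinement stage, so $\Pr(\tref\in V)\to0$. The conclusion of Theorem~4 of CR fails.

\paragraph{4. The largest active level does not control the bias.}
Let $M=N^{2/5}$, $a_m^*=(-1)^m\log N$ and $\tilde\theta=\theta^*$. All intercept differences have the same level $\mu\asymp N^{-1/2}(\log N)^{-3/2}$. The active group has level $\mu_1=o(N^{-1/2})$, and the inactive levels are at least of order $\sqrt N$. So Theorem~\ref{thm:sel} applies, and by \eqref{eq:sign} the estimated signs are correct with probability tending to one.

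For $v\in V$, let $\beta(v)=\sqrt Mb_1$ be the constant value of the slope function. Let $g\in V$ have $b_m=M^{-1/2}$ and $a_m=-(-1)^mM^{-1/2}$. Then $\Phi g$ equals $z_1$ at each knot, so $\norm{Xg}=1$ and $\ip{Xg}{Xv}=\beta(v)$. Hence $\sqrt N\{\beta(\tor)-\beta(\theta^*)\}$ is standard normal. Setting the derivative of $Q$ along $g$ to zero at $\tref$ gives
\[
\sqrt N\{\beta(\tref)-\beta(\tor)\}=\sqrt N\Big\{\frac{2\mu(M-1)}{\sqrt M}-\mu_1\Big\}\asymp\frac{\sqrt M}{(\log N)^{3/2}}\to\infty .
\]
The sandwich and plug-in standard errors both equal $\norm{\hat\epsilon}/N$, which is $N^{-1/2}\{1+o_p(1)\}$ by \eqref{eq:fit}. Both parts of Theorem~5 of CR therefore fail, although selection is exact.

\paragraph{5. Correlation and leverage.}
Take any instance of Theorem~\ref{thm:clt} with independent errors of equal variance, and record each visit twice with the same errors, keeping the levels fixed. The objective and the estimator are unchanged, but the plug-in variance is halved. The studentized limit becomes $\mathcal N(0,2)$. This is why we use \eqref{eq:sand} for correlated errors. Finally, the condition $h_N\to0$ is needed by the oracle estimator itself. For independent errors with a common non-Gaussian law, it is necessary for the asymptotic normality of all least squares contrasts \citep{huber}.

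\end{document}
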